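# Gelfand Widths of $\ell_r$-Balls in the Maximum Norm and the Weighted $\ell_r-\ell_1$ Minimization at Polynomial Undersampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<r<1$, the best accuracy with which $m$ linear measurements determine a vector in the unit ball of $\ell_r^n$ is known when the error is measured in $\ell_q$ with $r<q\le 2$. The case $q>2$ was left open by Foucart, Pajor, Rauhut and Ullrich. This article treats $q=\infty$ when $n\ge 2m$ is at most polynomial in $m$. Up to a power of $\ln\ln(e^2n/m)$, the optimal error is
$$m^{1/2-1/r}\,\big(\ln(en/m)\big)^{1/r-1}.$$
Thus a logarithmic factor is unavoidable, but its exponent is smaller by $1/2$ than in the known upper bound. With a suitable matrix, the weighted $\ell_r-\ell_1$ minimization attains this rate stably and robustly for every weight $\alpha\in[0,1]$. In the same range and to the same precision, we find the largest possible order of the $\ell_\infty$ robust null space property. The main step is a lower bound that holds for every matrix.

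**Key words.** Compressed sensing; null space property; Gelfand width; the weighted $\ell_r-\ell_1$ minimization.

## 1 Introduction

Suppose that a compressible signal $x\in\mathbb R^n$ is observed through
$$b=\Phi x+e,\tag{1.1}$$
where $\Phi\in\mathbb R^{m\times n}$ and $\|e\|_2\le\epsilon$. The weighted $\ell_r-\ell_1$ minimization of Zhou and Yu [19] estimates $x$ by solving
$$\min_{\hat x\in\mathbb R^n}\ \|\hat x\|_r^r-\alpha\|\hat x\|_1^r\quad\text{subject to}\quad\|\Phi\hat x-b\|_2\le\epsilon.\tag{1.2}$$
Throughout, $0<r<1$ and $0\le\alpha\le1$.

Huang, Liu et al. [11] introduced null space properties (NSP) for (1.2) and derived error bounds in $\ell_q$ for $1\le q\le2$. We ask how accurately each single coordinate can be recovered, which is the case $q=\infty$, and whether another matrix or decoder can do better. The relevant benchmark depends only on null spaces.

**Definition 1.1.** The Gelfand width of the unit ball $B_r^n$ of $\ell_r^n$ in $\ell_q^n$ is
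$$d^m(B_r^n,\ell_q^n)=\inf_{\Phi\in\mathbb R^{m\times n}}\ \sup_{w\in\ker\Phi\setminus\{0\}}\frac{\|w\|_q}{\|w\|_r}.$$

Put $L=\ln(en/m)$. Extending the theorem of Kashin, Garnaev and Gluskin, Foucart, Pajor, Rauhut and Ullrich [7] proved that this width has order $\min\{1,L/m\}^{1/r-1/q}$ for $r<q\le2$. They raised the question of what happens for $q>2$. For $2m\le n\le m^\lambda$ and $q>2$, the best bounds that we know of are
$$c\,m^{1/2-1/r}\le d^m(B_r^n,\ell_q^n)\le C\,m^{1/2-1/r}L^{1/r-1/2}.\tag{1.3}$$
The upper bound is inherited from $q=2$ [7, 18]. The lower bound is elementary and is recalled in Section 3. In the convex case $r=1$, $q=\infty$, the order $m^{-1/2}$ is classical in this range. For $r<1$ the gap in (1.3) is a power of $L$ whose exponent is unbounded as $r\to0$.

In this paper we set
$$\Theta=m^{1/2-1/r}L^{1/r-1}$$
and prove that, for $2m\le n\le m^\lambda$,
$$c\,\Theta\,(\ln eL)^{-C}\le d^m(B_r^n,\ell_\infty^n)\le C\,\Theta .\tag{1.4}$$
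So neither side of (1.3) has the right order as $L\to\infty$. We do not remove the iterated logarithm in (1.4). For $2<q<\infty$ our bounds leave a further gap of $L^{1/q}$.

The upper bound combines two standard constructions. For the lower bound we show that every matrix, in a suitable Euclidean structure, satisfies a weak form of the $\ell_r$ quotient property, which is known for Gaussian matrices [15]. The proof borrows three ideas:

- the extraction of a linear term used in $K$-convexity estimates [14];
- the decomposition into three Gaussian vectors in the work of Song [16] and Hua, Song and Tudose [10] on Talagrand's convexity problem;
- the martingale approach to the central limit theorem of Eldan, Mikulincer and Zhai [6].

We prove the versions that we need.

Section 2 introduces the $\ell_\infty$ robust NSP and gives the recovery guarantee for (1.2). Section 3 proves the lower bound and deduces (1.4). The probabilistic lemmas and the proofs of two propositions are in the appendix.

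**Notations:** We write $[n]=\{1,\dots,n\}$, $x_T$ for the restriction of $x$ to $T$, and $\sigma_k(x)_r$ for the $\ell_r$ distance from $x$ to the $k$-sparse vectors. The columns of $\Phi$ are $a_1,\dots,a_n$, and $P_F$ is the orthogonal projection onto $F$. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $\mathcal I(\cdot\,;\cdot)$. The letters $G,G',G''$ denote standard Gaussian vectors in $\mathbb R^m$, not necessarily independent, and $\|t\|_{L^2}^2=\mathbb E\|t\|_2^2$. Probability spaces are enlarged when needed. Positive constants $c,C$ may change between lines. They depend only on $r$, and on $\lambda$ where $n\le m^\lambda$ is assumed.

## 2 The $\ell_\infty$ Robust Null Space Property

We begin with the counterpart for $q=\infty$ of [11, Definition 3.5].

**Definition 2.1.** The matrix $\Phi$ has the $\ell_\infty$ robust NSP of order $k$ with constants $\mu\in(0,1)$ and $\rho>0$ if
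$$\|w_T\|_\infty\le\mu k^{-1/r}\|w_{T^c}\|_r+\rho\|\Phi w\|_2\tag{2.1}$$
for all $w\in\mathbb R^n$ and all $T\subseteq[n]$ with $|T|\le k$.

The definition in [11] has an additional term $\alpha\|w\|_1$ on the left. We control that term separately. Our necessary conditions for (2.1) also apply when the term is present.

**Proposition 2.2.** Let $2m\le n\le m^\lambda$, with $m$ sufficiently large in terms of $\lambda$. There are $\Phi\in\mathbb R^{m\times n}$ and an integer $s$ with $cm/L\le s\le m/L$ such that, for all $w\in\mathbb R^n$,
$$\|w\|_1\le2s^{1-1/r}\|w\|_r+C\sqrt s\,\|\Phi w\|_2,\tag{2.2}$$
$$\|w\|_2\le2s^{1/2-1/r}\|w\|_r+C\|\Phi w\|_2,\tag{2.3}$$
$$\|w\|_\infty\le C\Theta\|w\|_r+C\|\Phi w\|_2.\tag{2.4}$$

**Proof.** Take $s=\lfloor c_0m/L\rfloor$ with a small absolute constant $c_0$. By [8, Theorems 6.13 and 9.2], some matrix $\Phi_1$ with $\lfloor m/2\rfloor$ rows satisfies
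$$\|w_S\|_2\le s^{-1/2}\|w_{S^c}\|_1+C\|\Phi_1w\|_2\qquad(|S|\le s).$$
Let $S$ index the $s$ largest entries of $w$ in modulus. Then $\|w_{S^c}\|_p\le s^{1/p-1/r}\|w\|_r$ for $p=1,2$. This gives (2.2) and (2.3) for $\Phi_1$.

Next we use DeVore's construction [4]. Choose a prime $p$ with $c\sqrt m\le p\le\sqrt{m/2}$, and an integer $d\le C$ with $d<p$ and $p^{d+1}\ge n$. Let the columns of $\Phi_2$ be the normalized indicators of the graphs of $n$ distinct polynomials of degree at most $d$ over $\mathbb F_p$. Distinct columns have inner product in $[0,d/p]$. Pairing $\Phi_2w$ with each column gives
$$\|w\|_\infty\le Cm^{-1/2}\|w\|_1+\|\Phi_2w\|_2.$$
Stack $\Phi_1$ and $\Phi_2$, add zero rows if necessary, and insert (2.2). $\square$

We now obtain a coordinatewise error bound for (1.2), including the endpoint $\alpha=1$.

**Theorem 2.3.** Let $\Phi$ be as in Proposition 2.2, and let $1\le k\le cm/L$. For every $x$, every $\alpha\in[0,1]$ and every solution $\hat x$ of (1.2),
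$$\|\hat x-x\|_\infty\le C\Theta\,\sigma_k(x)_r+C\epsilon.\tag{2.5}$$

**Proof.** Put $w=\hat x-x$, and let $T$ index the $k$ largest entries of $x$ in modulus. Since $x$ is feasible, $\|\Phi w\|_2\le2\epsilon$ and $\|\hat x\|_r^r\le\|x\|_r^r+\|w\|_1^r$. As in [11, Lemma 3.7], the $r$-triangle inequality gives
$$\|w_{T^c}\|_r^r\le\|w_T\|_r^r+\|w\|_1^r+2\sigma_k(x)_r^r.$$
Since $\|w_T\|_r^r\le k^{1-r}\|w\|_1^r$, it follows that
$$\|w\|_r^r\le3k^{1-r}\|w\|_1^r+2\sigma_k(x)_r^r.$$
Insert (2.2), and take $c$ so small that $6(k/s)^{1-r}\le1/2$. Then
$$\|w\|_r\le C\sigma_k(x)_r+Cs^{1/r-1/2}\epsilon.$$
Now apply (2.4), noting that $\Theta s^{1/r-1/2}\le1$. $\square$

**Corollary 2.4.** The same matrix has the $\ell_\infty$ robust NSP of order $k$, with constants $\mu$ and $\rho=C$, whenever $1\le k\le c\mu^rm^{1-r/2}L^{r-1}$.

**Proof.** We have $\Theta^{-r}=m^{1-r/2}L^{r-1}\le Cm/L$, so $k/s$ is small. Combining $\|w\|_r^r\le\|w_{T^c}\|_r^r+k^{1-r}\|w\|_1^r$ with (2.2) gives
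$$\|w\|_r\le C\|w_{T^c}\|_r+Cs^{1/r-1/2}\|\Phi w\|_2.$$
Then (2.1) follows from (2.4). $\square$

## 3 The Null Space of an Arbitrary Matrix

Our main theorem assumes nothing about $\Phi$ and puts no upper bound on $n$.

**Theorem 3.1.** Let $n\ge2m$. For every $\Phi\in\mathbb R^{m\times n}$ there is $w\in\ker\Phi$ with $\|w\|_\infty\ge1$ and
$$\|w\|_r\le C(\ln eL)^C\sqrt m\,\max\{1,m/L\}^{1/r-1},$$
where $C$ depends only on $r$.

We first deal with bounded $L$. Let $\Pi$ be the orthogonal projection onto the kernel of the submatrix formed by the first $2m$ columns. Its trace is at least $m$, so $\Pi_{ii}\ge1/2$ for some $i$. The $i$-th column of $\Pi$, divided by $\Pi_{ii}$, is a null vector $w$ with $w_i=1$ and $\|w\|_2\le\sqrt2$. Hence $\|w\|_r\le\sqrt2(2m)^{1/r-1/2}$. This proves the lower bound in (1.3), and the theorem for bounded $L$.

We may therefore assume that $L$ is large in terms of $r$. We may also assume that $\Phi$ has rank $m$, since enlarging the row space shrinks the kernel. Set
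$$K=\Big\lceil\frac4r\log_2L\Big\rceil,\qquad\eta=4^{-K},\qquad\delta=2^{-K/2},\qquad N=\Big\lceil\frac{8Km}L\Big\rceil.$$
Since $\delta^{r/2}\le1/L$ and $m\le LN$,
$$\delta^{r/2}m^\theta\le N^\theta\qquad(0\le\theta\le1).\tag{3.1}$$

For a measure $\nu$ on $[n]$, put $\Sigma(\nu)=\sum_j\nu_ja_ja_j^{\mathsf T}$. Let $u$ be the uniform probability measure. The first step finds a distribution on the columns that cannot be concentrated near a small subspace by revealing little information. A related trade-off between entropy and covariance appears in [5].

**Proposition 3.2.** After multiplying $\Phi$ on the left by an invertible matrix, there are a probability measure $\nu$ on $[n]$ and an index $i$ with the following properties.

(a) The measure $\bar\nu=\nu+\eta u$ satisfies $\Sigma(\bar\nu)=\mathrm{Id}$.

(b) $\nu_i\le\eta/m$ and $\|a_i\|_2^2\le2m$.

(c) If $j\sim\nu$, $U$ is jointly distributed with $j$, and $F$ is a subspace determined by $U$, then
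$$\mathbb E\|P_Fa_j\|_2^2\le2\,\mathbb E\dim F+2N\,\mathcal I(j;U).\tag{3.2}$$

**Proof.** Let $\nu$ minimize the continuous function
$$\ln\det\Sigma(\nu+\eta u)+N\,D(\nu\|u)$$
over probability measures. A linear change of coordinates alters this function by a constant, so we can arrange (a).

Comparison with $u$ gives $N D(\nu\|u)\le m\ln(1+1/\eta)\le2Km$. Thus $D(\nu\|u)\le L/4$. The set $S=\{j:\nu_j>\eta/m\}$ has at most $m/\eta$ elements. The inequality $\nu(S)\ln(1/u(S))\le D(\nu\|u)+\ln2$ yields
$$\nu(S)\le\frac{L/4+\ln2}{L-1-K\ln4}<\frac12.$$
Also $\mathbb E\|a_j\|_2^2\le m$, so $\|a_j\|_2^2\le 2m$ with probability at least $1/2$. This proves (b).

For (c), let $\nu_U$ be the conditional law of $j$, and put $M=\Sigma(\nu_U+\eta u)$. Then $\mathbb EM=\mathrm{Id}$ and
$$\mathbb ED(\nu_U\|u)=D(\nu\|u)+\mathcal I(j;U).$$
By minimality of $\nu$,
$$\mathbb E\operatorname{tr}(M-\mathrm{Id}-\ln M)=-\mathbb E\ln\det M\le N\,\mathcal I(j;U).$$
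For $y>0$ we have $y-1-\ln y\ge0$ and $y\le2+2(y-1-\ln y)$. Consequently
$$\operatorname{tr}(P_FM)\le2\dim F+2\operatorname{tr}(M-\mathrm{Id}-\ln M).$$
Taking expectations gives (3.2). $\square$

Fix $\nu$ and $i$, and define the cost of representing $y\in\mathbb R^m$ without column $i$:
$$Q(y)=\min\{\|z\|_r^r:\Phi z=y,\ z_i=0\}.$$
This function is subadditive and satisfies $Q(\theta y)=|\theta|^rQ(y)$.

By (a) and (b), the matrix $M_0=\sum_{j\ne i}\bar\nu_ja_ja_j^{\mathsf T}$ satisfies $M_0\succeq\frac34\mathrm{Id}$. The coefficients $\bar\nu_j\langle M_0^{-1}y,a_j\rangle$, $j\ne i$, represent $y$ and have $\ell_1$ norm at most $2\|y\|_2$. Among the representations of least $\ell_1$ norm, one has at most $m$ nonzero entries. Therefore
$$Q(y)\le2m^{1-r}\|y\|_2^r,\qquad Q(a_i)\le3m^{1-r/2}.$$
The same reduction to $m$ entries, and the bound $Q(a_j)\le1$ for $j\neq i$, give
$$Q(\Phi z)\le m^{1-r}\|z\|_1^r+3m^{1-r/2}|z_i|^r\qquad(z\in\mathbb R^n),\tag{3.3}$$
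$$\sum_{j\in S}\nu_jQ(a_j)\le\nu(S)+3\eta\qquad(S\subseteq[n]).\tag{3.4}$$
By (3.1), small random errors are cheap:
$$\|\zeta\|_{L^2}^2\le C\delta m\quad\Longrightarrow\quad\mathbb EQ(\zeta)\le C'N^{1-r/2}.\tag{3.5}$$

Our aim is to replace $m^{1-r}$ by about $N^{1-r}$ in the bound for $Q(y)$. Sampling $N$ columns is not enough by itself. For a unit vector $y$, the sampling error can have length about $\sqrt{m/N}$, which is much larger than $y$. We cancel this error by comparing it with Gaussian vectors.

For a square-integrable random vector $t$ in $\mathbb R^m$, Fernique's functional is
$$\mathcal W(t)=\sup\mathbb E\langle t,G\rangle,$$
where the supremum runs over all couplings of $t$ with $G$. By gluing couplings, $\mathcal W$ is a seminorm that does not increase under conditional expectation. It depends only on the law of $t$, and $\mathcal W(t)\le\sqrt m\,\|t\|_{L^2}$.

**Definition 3.3.** A square-integrable random vector $X$ is *dominated* if
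$$\mathbb E\langle t,X\rangle\le\mathcal W(t)+\delta\sqrt m\,\|t\|_{L^2}$$
for every square-integrable $t$ jointly distributed with $X$.

It suffices to test functions of $X$. Hence domination is preserved by conditional expectations, as well as by sign changes and convex combinations.

**Proposition 3.4.** There is $A$ with $2\le A\le CK^3$ such that the following holds for every integer $N'\ge N$. Let $j_1,\dots,j_{N'}\sim\nu$ and uniform signs $\chi_1,\dots,\chi_{N'}$ be independent, and let $\phi:[n]\to[-1,1]$. Then both
$$Y_{N'}=\frac1{A\sqrt{N'}}\sum_{l}\chi_la_{j_l}\qquad\text{and}\qquad X=\frac1{A\sqrt{N'}}\sum_{l}\big(\phi(j_l)a_{j_l}-\mathbb E\,\phi(j_l)a_{j_l}\big)$$
are dominated.

**Proof.** See the appendix. $\square$

**Proposition 3.5.** Every dominated random vector $X$ with finitely many values satisfies $\mathbb EQ(X)\le K^CN^{1-r/2}$.

**Proof.** See the appendix. $\square$

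**Proof of Theorem 3.1.** Let $\|y\|_2=1$ and put $f_j=\langle y,a_j\rangle$. By Proposition 3.2(a),
$$y=\sum_j\bar\nu_jf_ja_j,\qquad\sum_j\bar\nu_jf_j^2=1.$$
Let $S_0=\{j:|f_j|\le1\}$, and let $S_h=\{j:2^{h-1}<|f_j|\le2^h\}$ for $1\le h\le K$. Write
$$y=\sum_{h=0}^Ky_h+\Phi z,\qquad y_h=\sum_{j\in S_h}\nu_jf_ja_j,\qquad z_j=\nu_jf_j\mathbf 1_{\{|f_j|>2^K\}}+\frac{\eta f_j}n.$$
We have $\|z\|_1\le2^{1-K}$ and $|z_i|\le\sqrt{\bar\nu_i}\le2^{1-K}/\sqrt m$. By (3.3) and (3.1), $Q(\Phi z)\le8N^{1-r}$.

For each $h$, take $N_h=4^hN$ independent samples from $\nu$ and set
$$Z_h=\frac1{N_h}\sum_{l=1}^{N_h}\mathbf 1_{S_h}(j_l)f_{j_l}a_{j_l}.$$
Since $\nu(S_h)\le4^{1-h}$, inequality (3.4) gives
$$\mathbb EQ(Z_h)\le N_h\,(2^h/N_h)^r\cdot7\cdot4^{-h}\le7N^{1-r}.$$
Moreover, $Z_h-y_h=AN^{-1/2}X$, where $X$ is the vector in Proposition 3.4 with $N'=N_h$ and $\phi=2^{-h}f\mathbf 1_{S_h}$. By Proposition 3.5,
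$$Q(y_h)\le\mathbb EQ(Z_h)+A^rN^{-r/2}\,\mathbb EQ(X)\le K^CN^{1-r}.$$
Summing over $h$ proves the quotient estimate
$$Q(y)\le K^CN^{1-r}\|y\|_2^r\qquad(y\in\mathbb R^m).\tag{3.6}$$

Apply (3.6) to $y=a_i$. Subtracting the resulting representation from the $i$-th coordinate vector gives $w\in\ker\Phi$ with $w_i=1$ and
$$\|w\|_r^r\le1+K^CN^{1-r}(2m)^{r/2}.$$
The theorem follows because $K\le C\ln eL$ and $N\le9K\max\{1,m/L\}$. $\square$

We can now bound the widths from both sides.

**Theorem 3.6.** Let $0<r<1$, $2\le q\le\infty$ and $2m\le n\le m^\lambda$. Then
$$c\,\frac{m^{1/2-1/r}L^{1/r-1}}{(\ln eL)^C}\le d^m(B_r^n,\ell_q^n)\le C\,m^{1/2-1/r}L^{1/r-1+1/q}.$$
In particular, (1.4) holds.

**Proof.** The lower bound follows from Theorem 3.1, since $\|w\|_q\ge\|w\|_\infty$ and $L\le Cm$. The upper bound is trivial for bounded $m$. Otherwise take $\Phi$ from Proposition 2.2. On its kernel, $\|w\|_2\le C\sqrt L\,\Theta\|w\|_r$ and $\|w\|_\infty\le C\Theta\|w\|_r$. Now use $\|w\|_q\le\|w\|_2^{2/q}\|w\|_\infty^{1-2/q}$. $\square$

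**Corollary 3.7.** Let $2m\le n\le m^\lambda$, and let $\Phi\in\mathbb R^{m\times n}$ be arbitrary.

(a) If a decoder $\Delta$ satisfies $\|x-\Delta(\Phi x)\|_\infty\le\beta\,\sigma_k(x)_r$ for all $x$, then $\beta\ge c\,\Theta(\ln eL)^{-C}$.

(b) If $\Phi$ has the $\ell_\infty$ robust NSP of order $k$ with constants $\mu$ and $\rho$, then
$$k\le C\mu^rm^{1-r/2}L^{r-1}(\ln eL)^C.$$

**Proof.** Take $w$ from Theorem 3.1. For (a), the choice $x=0$ forces $\Delta(0)=0$, and $x=w$ then gives $\|w\|_\infty\le\beta\|w\|_r$. For (b), apply (2.1) with $T$ consisting of one largest entry of $w$. $\square$

**Remark 3.8.** In the range $2m\le n\le m^\lambda$, Theorem 2.3 and Corollary 2.4 are thus optimal up to powers of $\ln eL$, over all matrices and decoders. For example, take $r=1/2$ and $n=m^2$. The earlier bounds (1.3) place the optimal coordinatewise error between $m^{-3/2}$ and $m^{-3/2}(\ln m)^{3/2}$. Theorem 3.6 shows that it equals $m^{-3/2}(\ln m)^{1+o(1)}$.

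## Appendix A

The first lemma says that if a sum with continuous random coefficients has small $\mathcal W$, then a noisy observation of the sum places each summand near a subspace of low dimension. Let $\xi$ be uniform on $[-1,1]$ and put $\tau(\xi)=(1-\xi^2)/2$. Then $\mathbb E\tau(\xi)=1/3$, and integration by parts gives $\mathbb E\,\xi f(\xi)=\mathbb E\,\tau(\xi)f'(\xi)$.

**Lemma A.1.** Let $\Lambda=N'^{-1/2}\sum_{l\le N'}\xi_lV_l$, where the $V_l$ are bounded i.i.d. vectors and the $\xi_l$ are independent copies of $\xi$, independent of the $V_l$. Suppose that $\mathcal W(\Lambda)\le\omega$. Let $O=\Lambda+\sigma G$, where $\sigma>0$ and $G$ is independent of these variables. There is a subspace $F$ determined by $O$ such that
$$\mathbb E\dim F\le\frac{8\omega}\sigma,\qquad\mathbb E\,\tau(\xi_1)\|P_{F^\perp}V_1\|_2^2\le8\omega\sigma,\qquad\mathcal I(\Lambda;O)\le\frac{4\omega}\sigma.$$

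**Proof.** By Kantorovich duality [17, Theorem 2.9], there is a proper lower semicontinuous convex function $\psi$ with
$$\mathbb E\psi(2\Lambda)+\mathbb E\psi^*(2G)=4\mathcal W(\Lambda).$$
Let $z$ be the proximal point of $\sigma\psi$ at $O$, and put $p=(O-z)/\sigma$. Then $\psi(z)+\psi^*(p)=\langle z,p\rangle$ and $\Lambda-z=\sigma(p-G)$. Two applications of Young's inequality give
$$\begin{aligned}\psi(2\Lambda)+\psi^*(2G)&\ge2\langle\Lambda,p\rangle+2\langle z,G\rangle-\langle z,p\rangle\\&=\langle\Lambda,p\rangle+\langle z,G\rangle+\sigma^{-1}\|\Lambda-z\|_2^2+\langle\Lambda,G\rangle.\end{aligned}$$

The proximal map is the $1$-Lipschitz gradient of a convex function. Its Jacobian $J$ at $O$ therefore exists almost surely and satisfies $0\preceq J\preceq\mathrm{Id}$. Take expectations and integrate by parts in $G$ and in each $\xi_l$. The latter is justified because averaging over $G$ smooths the map. We obtain
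$$\sigma^{-1}\,\mathbb E\,\tau(\xi_1)\langle(\mathrm{Id}-J)V_1,V_1\rangle+\sigma\,\mathbb E\operatorname{tr}J+\sigma^{-1}\,\mathbb E\|\Lambda-z\|_2^2\le4\omega.$$

Let $F$ be spanned by the eigenvectors of $J$ with eigenvalue at least $1/2$. Then $\dim F\le2\operatorname{tr}J$ and $P_{F^\perp}\preceq2(\mathrm{Id}-J)$, which gives the first two bounds.

Finally, the minimum mean square error for estimating $\Lambda$ at noise level $\sigma$ satisfies $\operatorname{mmse}(\sigma)\le4\omega\sigma$, for every $\sigma>0$. The identity $\mathcal I(\Lambda;O)=\int_\sigma^\infty\operatorname{mmse}(v)\,v^{-3}\,dv$ of [9] gives the third bound. $\square$

**Proof of Proposition 3.4.** Put $Y=N'^{-1/2}\sum_l\chi_la_{j_l}$, and let $t$ be a test vector. Replace $t$ by its conditional expectation given the pairs $(j_l,\chi_l)$. Then average it over permutations of the pairs, and take its odd part under the simultaneous change of all signs. These operations preserve $\mathbb E\langle t,Y\rangle$ and increase neither $\mathcal W(t)$ nor $\|t\|_{L^2}$. We may assume that the resulting $t$ is nonzero.

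*Step 1: the linear term.* Let $t=\sum_{d\ge0}t_d$ be the orthogonal Hoeffding decomposition, in which $t_d$ collects the terms involving exactly $d$ pairs. By the symmetries of $t$, there is $V:[n]\to\mathbb R^m$ with
$$t_1=N'^{-1/2}\sum_l\chi_lV(j_l).$$
Write $V_1=V(j_1)$ and $a=a_{j_1}$. Then $\mathbb E\langle t,Y\rangle=\mathbb E\langle V_1,a\rangle$ and $\|V_1\|_{L^2}\le\|t\|_{L^2}$.

For $0\le\theta\le1$, the vector $\sum_d\theta^dt_d$ is an average of conditional expectations of $t$, obtained by retaining each pair with probability $\theta$. So its value of $\mathcal W$ is at most $\mathcal W(t)$.

Markov's inequality for polynomials $P$ of degree at most $K$ states that $|P'(0)|\le4K^2\max_{[0,1/2]}|P|$. By duality, there is a signed measure $\pi$ on $[0,1/2]$ of total variation at most $4K^2$ with $\int P\,d\pi=P'(0)$ for all such $P$. Therefore
$$t_1=\int\sum_d\theta^dt_d\,d\pi(\theta)-\sum_{d>K}\Big(\int\theta^d\,d\pi\Big)t_d.$$
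By orthogonality of the $t_d$,
$$\mathcal W(t_1)\le\omega:=4K^2\big(\mathcal W(t)+2^{-K}\sqrt m\,\|t\|_{L^2}\big).$$
Couple the signs with independent uniform variables $\xi_l$ so that $\mathbb E[\chi_l\mid\xi_l]=\xi_l$. Then $\Lambda=N'^{-1/2}\sum_l\xi_lV(j_l)$ is a conditional expectation of $t_1$, so $\mathcal W(\Lambda)\le\omega$.

*Step 2: a chain of subspaces.* For $0\le h\le K$, put $d_h=2^{h-K}m$. Apply Lemma A.1 with $\sigma=\omega/d_h$, using independent noises, to obtain observations $O_h$ and subspaces $F_h$. Let $P_h$ project onto $F_0+\dots+F_h$, and set $U_h=(O_0,\dots,O_h)$. Then
$$\mathbb E\operatorname{tr}P_h\le16d_h,\qquad\mathbb E\,\tau(\xi_1)\|(\mathrm{Id}-P_h)V_1\|_2^2\le8\omega^2/d_h.$$
The indices $j_l$ are independent and play symmetric roles, and the observations are independent given $\Lambda$. Hence
$$N'\,\mathcal I(j_1;U_h)\le\mathcal I(\Lambda;U_h)\le\sum_{h'\le h}\mathcal I(\Lambda;O_{h'})\le8d_h.$$
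Since $N'\ge N$, inequality (3.2) gives $\mathbb E\|P_ha\|_2^2\le48d_h$.

Now decompose
$$\mathrm{Id}=P_0+\sum_{h=1}^K(P_h-P_{h-1})+(\mathrm{Id}-P_K).$$
Apply Cauchy–Schwarz to each term, using $\mathbb E\|a\|_2^2\le m=d_K$ for the last one:
$$\tfrac13\,\mathbb E\langle V_1,a\rangle=\mathbb E\,\tau(\xi_1)\langle V_1,a\rangle\le7\delta\sqrt m\,\|t\|_{L^2}+28K\omega+3\omega.$$
Thus $2Y/A$ is dominated for a suitable $A=CK^3$, and so is $Y_{N'}=Y/A$.

*Step 3: symmetrization.* Choose conditionally independent signs $\chi_l'$ with $\mathbb E[\chi_l'\mid j_l,\chi_l]=\chi_l\phi(j_l)$. These signs are uniform and independent of the indices. Hence
$$Y^\phi=N'^{-1/2}\sum_l\chi_l\phi(j_l)a_{j_l}$$
is a conditional expectation of a copy of $Y$, and $2Y^\phi/A$ is dominated.

If $\tilde X$ is an independent copy of $X$, then $X=\mathbb E[X-\tilde X\mid X]$. The summands of $X-\tilde X$ are independent and symmetric, so this vector has the law of a difference of two copies of $Y^\phi/A$. Such a difference is an average of two dominated vectors. Therefore $X$ is dominated. $\square$

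We call $R$ a *contractive integral* if $R=\int_0^1\Gamma_s\,dB_s$, where $B$ is a Brownian motion in $\mathbb R^m$ and $\Gamma$ is a predictable matrix process with operator norm at most $1$. The next lemma is an approximate form of the coupling used in [10].

**Lemma A.2.** If $X$ is dominated and takes finitely many values, there is a coupling
$$G=X+\zeta+R,$$
where $\zeta$ is a function of $X$ with $\|\zeta\|_{L^2}\le3\delta\sqrt m$, and $R$ is a contractive integral with $\mathbb E[R\mid X]=0$.

**Proof.** Let $p_x>0$ be the probabilities of the values $x$ of $X$, and let $H$ be their entropy. For $\kappa>0$, minimize
$$\Psi=\mathbb E\ln\sum_xp_xe^{\langle v_x,G\rangle+c_x}-\sum_xp_x\big(c_x+\langle v_x,x\rangle\big)+\frac\kappa2\sum_xp_x\|v_x\|_2^2$$
over $v_x\in\mathbb R^m$ and $c_x\in\mathbb R$. The function is unchanged when one constant is added to all $c_x$. By Jensen's inequality it is coercive on $\sum_xp_xc_x=0$, so a minimizer exists. At a minimizer, put
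$$q_x(g)=\frac{p_xe^{\langle v_x,g\rangle+c_x}}{\sum_{x'}p_{x'}e^{\langle v_{x'},g\rangle+c_{x'}}}.$$
The first-order conditions are
$$\mathbb Eq_x(G)=p_x,\qquad\mathbb E\,q_x(G)G=p_x(x-\kappa v_x).$$
Thus $\mathbb P(X=x\mid G)=q_x(G)$ defines a coupling with $\mathbb E[G\mid X]=X+\zeta$, where $\zeta=-\kappa v_X$.

Under any coupling of $X$ and $G$, the logarithm in $\Psi$ is at least $\ln p_X+\langle v_X,G\rangle+c_X$. The minimum of $\Psi$ is at most its value $0$ at the origin. By domination,
$$\frac\kappa2\|v_X\|_{L^2}^2\le H+\mathbb E\langle v_X,X\rangle-\mathcal W(v_X)\le H+\delta\sqrt m\,\|v_X\|_{L^2}.$$
Hence $\|\zeta\|_{L^2}\le2\delta\sqrt m+\sqrt{2\kappa H}$, which is at most $3\delta\sqrt m$ for small $\kappa$.

Given $X=x$, the law of $G$ has the log-concave density $q_x/p_x$ with respect to Gaussian measure. By Caffarelli's contraction theorem [3], any such law is the image of Gaussian measure under a $1$-Lipschitz map $\mathcal T_x$. Realize $G=\mathcal T_X(B_1)$, with $B$ independent of $X$. The Clark–Ocone formula represents $R=G-\mathbb E[G\mid X]$ with the integrand
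$$\Gamma_s=\mathbb E[\nabla\mathcal T_X(B_1)\mid X,B_s],$$
whose operator norm is at most $1$. $\square$

We also use the inequality of Birman, Koplienko and Solomyak (see [2]). For positive semidefinite matrices $S,S'$ and $p\ge1$, it states that
$$\operatorname{tr}|S-S'|^{2p}\le\operatorname{tr}|S^2-S'^2|^p.\tag{A.1}$$

**Lemma A.3.** Let $R$ be a contractive integral.

(a) One can write $R=(G'+G'')/2$.

(b) Let $0<\beta\le1$, and let $R_1,\dots,R_M$ be independent copies of $R$ with $M\ge4K\beta^{-4}$. Then
$$M^{-1/2}\sum_lR_l=G_R+\frac\beta2(G'+G'')+\zeta',$$
where $G_R$ is a centered Gaussian vector with covariance $\mathbb ERR^{\mathsf T}$, and $\|\zeta'\|_{L^2}^2\le2\delta^2m$.

**Proof.** For (a), add and subtract $\int_0^1(\mathrm{Id}-\Gamma_s\Gamma_s^{\mathsf T})^{1/2}dB_s'$, where $B'$ is an independent Brownian motion. Both results are standard Gaussian by Lévy's characterization.

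For (b), follow [6] and write the normalized sum as $\int_0^1S_s\,d\tilde B_s$ for a Brownian motion $\tilde B$, where
$$S_s=\Big(\frac1M\sum_l\Gamma_{l,s}\Gamma_{l,s}^{\mathsf T}\Big)^{1/2}.$$
Put $\bar S_s=(\mathbb E\,\Gamma_s\Gamma_s^{\mathsf T})^{1/2}$ and $G_R=\int_0^1\bar S_s\,d\tilde B_s$.

The matrix $\Delta=S_s^2-\bar S_s^2$ is an average of $M$ independent centered symmetric matrices of norm at most $1$. The Golden–Thompson argument of [1] gives $\mathbb E\operatorname{tr}e^{\pm\theta\Delta}\le me^{\theta^2/(2M)}$. Use
$$|y|^K\le\Big(\frac K{e\theta}\Big)^K\big(e^{\theta y}+e^{-\theta y}\big)$$
with $\theta=\sqrt{KM}$, and then (A.1). This gives
$$\mathbb E\operatorname{tr}|S_s-\bar S_s|^{2K}\le2m(K/M)^{K/2}.$$

Split $S_s-\bar S_s$ spectrally into the part with eigenvalues in $[-\beta,\beta]$ and the remainder. By (a), the integral of the first part equals $\beta(G'+G'')/2$. By Itô's isometry, the integral $\zeta'$ of the remainder satisfies
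$$\|\zeta'\|_{L^2}^2\le2m\beta^{-2K}(K/M)^{K/2}\le2^{1-K}m=2\delta^2m.\qquad\square$$

**Proof of Proposition 3.5.** Put $g=\mathbb EQ(G)$, which is finite. By Lemmas A.2 and A.3(a), together with (3.5), every $X$ as in the proposition satisfies
$$\mathbb EQ(X)\le3g+CN^{1-r/2}.$$
It remains to bound $g$.

Let $Y_N$ be the dominated vector in Proposition 3.4, and write $\Sigma=\Sigma(\nu)$. Then $Y_N$ has covariance $A^{-2}\Sigma$, and (3.4) gives $\mathbb EQ(Y_N)\le2N^{1-r/2}$. Lemma A.2 yields $G=Y_N+\zeta+R$.

Define $\beta$ by $2\beta^r=r/(4A^2)$, and put $M=\lceil4K\beta^{-4}\rceil\le K^C$. Add $M$ independent copies of this decomposition and divide by $\sqrt M$. The left side remains standard Gaussian. By Lemma A.3(b) and (3.5),
$$g\le CMN^{1-r/2}+\mathbb EQ(G_R)+2\beta^rg.\tag{A.2}$$

Since $\mathbb E[R\mid Y_N]=0$, the covariance of $G_R$ is $\mathrm{Id}-\mathbb E(Y_N+\zeta)(Y_N+\zeta)^{\mathsf T}$. Its distance in trace norm from
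$$\mathrm{Id}-A^{-2}\Sigma=(1-A^{-2})\,\mathrm{Id}+A^{-2}\eta\,\Sigma(u)$$
is at most $2\|Y_N\|_{L^2}\|\zeta\|_{L^2}+\|\zeta\|_{L^2}^2\le15\delta m$. By (A.1) with $p=1$, we may therefore write
$$G_R=\sqrt{1-A^{-2}}\,G'+A^{-1}G_u+\zeta'',$$
where $G_u$ is centered Gaussian with covariance $\eta\Sigma(u)$ and $\|\zeta''\|_{L^2}^2\le15\delta m$.

The vector $G_u$ has the law of $\Phi z$, where $z$ is $\sqrt{\eta/n}$ times a standard Gaussian vector in the row space of $\Phi$. We have $\mathbb E\|z\|_1\le\sqrt{\eta m}$ and $\mathbb E|z_i|\le\sqrt\eta$. So (3.3) and (3.1) give $\mathbb EQ(G_u)\le4N^{1-r/2}$. Consequently
$$\mathbb EQ(G_R)\le\Big(1-\frac r{2A^2}\Big)g+CN^{1-r/2}.$$
Substituting this into (A.2) gives
$$\frac r{4A^2}\,g\le CMN^{1-r/2}.$$
Hence $g\le K^CN^{1-r/2}$, as required. $\square$
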